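\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Rigidity of transformations of MOT and SEP]{Projective and Conformal Rigidity of Monotonicity Preserving Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huesmann and Stebegg determined the weighted bijections that preserve competitors in one-period martingale optimal transport (MOT) on the line. We show that the family of monotone sets alone forces their classification, in every dimension and for every number of periods. If a bijection of the path space carries the monotone sets of each polynomial cost onto the monotone sets of some other cost, then it relabels the starting point and applies one projective map at all later dates. No weight, no rule for transforming the cost and no measurability is assumed. We also obtain, for continuous transformations, the counterpart for the optimal Skorokhod embedding problem (SEP) that Huesmann and Stebegg asked for. There the transformations are the conformal maps, with their natural time change and the Kelvin weight.
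\end{abstract}

\maketitle

\section{Introduction}

Let $\mu_0,\dots,\mu_n$ be probabilities on $\R^d$ and let $c$ be a Borel cost function on $(\R^d)^{n+1}$. The martingale optimal transport problem (MOT) asks for the least value of
$$\int c(\omega_0,\dots,\omega_n)\,dQ(\omega)$$
over all martingale laws $Q$ with these marginals. An optimizer of finite cost lives on a \emph{$c$-monotone set} \cite{BeJu,BeGr,Za}: no finitely supported measure on this set can be improved by passing to a \emph{competitor}, a measure with the same marginals and the same drift. A map that carries the monotone sets of one cost to those of another transfers geometric information between two transport problems. In this article we determine the maps that do so for every cost.

Fix $n\ge1$ and consider path spaces
$$\Omega=I\times J^n,\qquad \Omega'=I'\times (J')^n,$$
where $I\subseteq\R^d$, $I'\subseteq\R^{d'}$ are infinite and $J\subseteq\R^d$, $J'\subseteq\R^{d'}$ are convex with nonempty interior. A bijection $T:\Omega\to\Omega'$ and a weight $h:\Omega\to(0,\infty)$ act on measures and on costs by
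\begin{equation}\label{eq:tau}
\tau(\alpha)=T_\#(h\,\alpha),\qquad c'=(c/h)\circ T^{-1}.
\end{equation}
Following Huesmann and Stebegg \cite{HuSt}, we call $(T,h)$ \emph{monotonicity preserving} if $\tau^{-1}$ maps competitors to competitors. Their main theorem \cite[Theorem 1.1]{HuSt} treats intervals and $n=1$. It states that such a pair has the form $T(x,y)=(s(x),t(y))$, where $t$ is fractional linear with denominator $h$.\footnote{In case (2) of that theorem an additive constant has to be allowed in $t$.}

This leaves open whether the rigidity comes from the monotone sets or from the linear ansatz \eqref{eq:tau}. Many different costs share the same monotone sets, so there could be further symmetries that act on costs in another way. Our first result shows that there are none. Call $P:J\to J'$ \emph{projective with denominator $\ell$} if $\ell$ is affine and positive on $J$ and $\ell P$ is affine.

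\begin{theorem}\label{thm:main}
For an arbitrary bijection $T:\Omega\to\Omega'$ the following are equivalent.
\begin{enumerate}[(i)]
\item For every polynomial $c$ there is a function $c':\Omega'\to\R$ such that a finite set $\Xi\subseteq\Omega$ is $c$-monotone if and only if $T(\Xi)$ is $c'$-monotone.
\item There is $h:\Omega\to(0,\infty)$ such that $(T,h)$ is monotonicity preserving.
\item If two finite sets $U',V'\subseteq\Omega'$ are the supports of a pair of competitors, then so are $T^{-1}(U'),T^{-1}(V')$.
\item We have $d=d'$, and there are a bijection $s:I\to I'$ and a projective bijection $P:J\to J'$ such that
$$T(\omega_0,\omega_1,\dots,\omega_n)=(s(\omega_0),P(\omega_1),\dots,P(\omega_n)).$$
\end{enumerate}
In this case the weights in (ii) are exactly the positive multiples of $\ell(\omega_n)$, where $\ell$ is the denominator of $P$, and (i) holds for all costs and all sets with $c'$ given by \eqref{eq:tau}.
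\end{theorem}

The theorem of \cite{HuSt} is the implication (ii)$\Rightarrow$(iv) for $n=d=d'=1$. Condition (i) has to be stated as an equivalence, since every set is monotone for $c'=0$.

There is also a version that mentions only optimizers. A finite set is \emph{$c$-optimal} if it is the support of a martingale law that solves MOT for $c$ and its own marginals.

\begin{theorem}\label{thm:numeraire}
Assume that $J$ is open and $I\subseteq J$. For an arbitrary bijection $T:\Omega\to\Omega'$ the following are equivalent.
\begin{enumerate}[(i)]
\item For every polynomial $c$ there is a function $c':\Omega'\to\R$ such that a finite set $\Xi\subseteq\Omega$ is $c$-optimal if and only if $T(\Xi)$ is $c'$-optimal.
\item $T(\omega)=(P(\omega_0),\dots,P(\omega_n))$ for a projective bijection $P:J\to J'$.
\end{enumerate}
\end{theorem}

The maps in (ii) are changes of numeraire, the new numeraire being the portfolio $\ell$. The corresponding result \cite[Theorem 1.2]{HuSt} assumes a weight for which $\tau$ preserves both competitors and martingales.

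\medskip
Huesmann and Stebegg also ask for a classification for the general optimal Skorokhod embedding problem (SEP), and they introduce competitors on the space of stopped paths \cite[Sections 1 and 5]{HuSt}. We give such a classification, using their definition for compactly supported measures (see Section \ref{ssec:sep}). For a connected open set $D\subseteq\R^d$ let $S(D)$ be the space of continuous paths $p:[0,|p|]\to D$ of finite duration $|p|\ge0$, and let $e(p)=p(|p|)$ be the endpoint.

We call a bijection $\theta:D\to D'$ \emph{conformal} in the following cases: $d=2$ and $\theta$ is holomorphic or antiholomorphic; or $d\ne2$ and $\theta$ is a similarity, possibly preceded by an inversion $y\mapsto(y-a)/|y-a|^2$ with $a\notin D$. Then $D\theta$ is $\lambda$ times an orthogonal matrix, for a function $\lambda>0$.

\begin{theorem}\label{thm:sep}
Let $D,D'\subseteq\R^d$ be connected and open, let $T:S(D)\to S(D')$ be a homeomorphism and let $h:S(D)\to(0,\infty)$ be continuous. Then $(T,h)$ is monotonicity preserving if and only if there are a conformal bijection $\theta:D\to D'$ and $C>0$ such that, with $A_u(p)=\int_0^u\lambda(p(v))^2\,dv$,
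\begin{equation}\label{eq:sepform}
|Tp|=A_{|p|}(p),\qquad (Tp)(A_u(p))=\theta(p(u))\quad(0\le u\le|p|),
\end{equation}
and $h(p)=C\lambda(e(p))^{(d-2)/2}$.
\end{theorem}

We do not assume that $T$ is adapted or that it comes from a map of $D$. In contrast to Theorem \ref{thm:main} we do assume continuity, and we do not know whether it can be dropped. For $d=1$ both problems have the fractional linear maps as their symmetries. For $d\ge2$ the symmetries of MOT are projective while those of SEP are conformal.

\subsection{Related literature}
Monotone sets for MOT were introduced in \cite{BeJu}; the multi-period notion used here is that of \cite{BeGr,Za}. The monotonicity principle for SEP and its stop-go pairs are due to \cite{BeCoHu}. The change of numeraire was applied to MOT in \cite{CaLaMa}, and to weak and continuous-time martingale transport in \cite{BePaRi,BaLoOb}. The easy direction of Theorems \ref{thm:main} and \ref{thm:numeraire} is that same computation. The closest converse we know besides \cite{HuSt} is \cite{DeFeGo}, which describes the maps of the price space that preserve absence of arbitrage by means of convexity preserving maps. There the transformation acts on states from the outset, and no marginals or costs are involved.

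The six-point competitors below are those used in \cite{BeJu,HuSt}. Without a weight they detect only the order of points on a line. We therefore add a twelve-point configuration, which detects the quadrangular sets of classical projective geometry \cite{VeYo}, and conclude with a local form of von Staudt's theorem. This configuration and its determinant also occur in coding theory \cite{GHK,KoMaGe}.

The invariance of Brownian motion behind the easy direction of Theorem \ref{thm:sep} is classical; it is due to L\'evy in the plane, and for inversions see \cite{Yo}. Maps of the state space that preserve Brownian paths are characterized in \cite{BeCaDa,CsOk}, and our final It\^o computation is of the same kind. The new part is the reduction of an arbitrary homeomorphism of path space to such a map.

\subsection{Outline}
Section \ref{sec:prel} fixes the notions of competitor for MOT and SEP. Theorems \ref{thm:main} and \ref{thm:numeraire} are proved in Section \ref{sec:mot} and Theorem \ref{thm:sep} in Section \ref{sec:sep}. A functional equation is solved in the appendix.

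\section{Preliminaries}\label{sec:prel}

\subsection{Martingale Optimal Transport}
All measures on $\Omega$ and $\Omega'$ are finitely supported, so that every function can be integrated. Let $\F(\Omega)$ be the linear span of the \emph{static terms} $\varphi(\omega_k)$, $0\le k\le n$, and the \emph{trading terms}
$$\Delta(\omega_0,\dots,\omega_{k-1})\cdot(\omega_k-\omega_{k-1}),\qquad 1\le k\le n,$$
with arbitrary functions $\varphi$ and $\Delta$. A martingale measure is a nonzero positive measure that annihilates all trading terms.

\begin{definition}
Two positive measures $\alpha,\beta$ on $\Omega$ are \emph{competitors} if $\alpha(f)=\beta(f)$ for all $f\in\F(\Omega)$. Two nonempty finite sets \emph{compete} if they are the supports of a pair of competitors. A set $\Xi$ is \emph{$c$-monotone} if $\alpha(c)\le\beta(c)$ whenever $\alpha$ is supported in $\Xi$ and $\beta$ is a competitor of $\alpha$.
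\end{definition}

For $n=d=1$ this agrees with \cite[Definition 2.2]{HuSt}. We record two simple facts.
\begin{enumerate}[(F1)]
\item For a finite set $\Xi$ let $\widehat\Xi$ be the product of its $n+1$ coordinate projections. Every competitor of a measure on $\Xi$ lives on the finite set $\widehat\Xi$.
\item A measure $\pi$ minimizes $c$ among its competitors if and only if its support is $c$-monotone. Indeed, if $\alpha$ lives on this support and $\beta$ is a competitor of $\alpha$, then $\pi+\eps(\beta-\alpha)$ is a competitor of $\pi$ for small $\eps>0$. In particular, a finite set is $c$-optimal if and only if it is $c$-monotone and is the support of a martingale measure.
\end{enumerate}

\begin{lemma}\label{lem:inverse}
If $P:J\to J'$ is a projective bijection with denominator $\ell$, then $d=d'$ and $P^{-1}$ is projective with denominator $1/(\ell\circ P^{-1})$.
\end{lemma}

\begin{proof}
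There is a linear map $\Lambda:\R^{1+d}\to\R^{1+d'}$ with $\Lambda(1,y)=\ell(y)(1,P(y))$ on $J$. It is onto because $J'$ has interior points. Let $\Lambda z=0$. For an interior point $y$ of $J$ and small $\eps>0$ we have $(1,y)+\eps z=m(1,\tilde y)$ with $m>0$ and $\tilde y\in J$. Applying $\Lambda$ gives $P(\tilde y)=P(y)$, hence $\tilde y=y$, $m=1$ and $z=0$. So $\Lambda$ is invertible, and $\Lambda^{-1}(1,y')=(1,P^{-1}y')/\ell(P^{-1}y')$.
\end{proof}

\subsection{The optimal Skorokhod embedding problem}\label{ssec:sep}
In the optimal SEP one stops a Brownian motion with given initial law so that it has a given terminal law, and minimizes the expectation of a functional $\gamma$ of the stopped path \cite{BeCoHu}. We equip $S(D)$ with the usual metric
$$\big||p|-|q|\big|+\sup_{u\ge0}\big|p(u\wedge|p|)-q(u\wedge|q|)\big|.$$
We write $p\preceq q$ if $q$ extends $p$, and identify $y\in D$ with the path of duration zero at $y$.

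Let $B$ be a standard Brownian motion in $\R^d$ with its augmented filtration. For $p\in S(D)$ let $p_u=p\oplus B|_{[0,u]}$ be the path $p$ continued by $e(p)+B$ for time $u$. It lies in $S(D)$ for $u<\zeta$, the exit time of $e(p)+B$ from $D$. A stopping time $\sigma<\zeta$ is \emph{admissible} if almost surely all $p_u$, $u\le\sigma$, lie in one compact subset of $S(D)$. This depends on $p$ only through $e(p)$.

There are positive admissible times increasing to $\zeta$. Indeed, for large $m$ stop at time $m$, or when the distance to $D^c$ drops to $1/m$, or when the $\frac13$-H\"older seminorm of $B|_{[0,u]}$ exceeds $m$, and apply the Arzel\`a--Ascoli theorem. Local martingales are always understood on $[0,\zeta)$.

Let $\M(D)$ be the set of continuous $H:S(D)\to\R$ such that $H(p_u)$ is a local martingale for every $p$. Equivalently, $\E[H(p_\sigma)]=H(p)$ for all $p$ and all admissible $\sigma$.

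\begin{definition}\label{def:sepcomp}
Two compactly supported finite measures $\alpha,\beta$ on $S(D)$ are \emph{competitors} if $e_\#\alpha=e_\#\beta$ and $\alpha(H)=\beta(H)$ for all $H\in\M(D)$.
\end{definition}

Continuous functions of $p(0)$ belong to $\M(D)$, so competitors also have the same initial law. This is \cite[Definition 5.1]{HuSt} with two adjustments: martingales are localized to $D$, and supports are compact, so that all integrals exist. As before, $(T,h)$ is monotonicity preserving if the map $\tau^{-1}$ from \eqref{eq:tau} preserves competitors. The basic examples of competitors come from stop-go pairs: if $e(p)=e(q)$ and $\sigma$ is admissible, then
\begin{equation}\label{eq:stopgo}
\mathrm{Law}(p_\sigma)+\delta_q\quad\text{and}\quad\delta_p+\mathrm{Law}(q_\sigma)
\end{equation}
are competitors.

\section{Monotone Transformations of MOT}\label{sec:mot}

\subsection{Maps That Preserve Competing Sets}
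The core of Theorem \ref{thm:main} does not need surjectivity.

\begin{theorem}\label{thm:inj}
Let $R:\Omega\to\Omega'$ be injective, and suppose that $R(U),R(V)$ compete whenever $U,V$ do. Then $R(\omega)=(s(\omega_0),P(\omega_1),\dots,P(\omega_n))$ for an injection $s:I\to I'$ and a projective injection $P:J\to J'$.
\end{theorem}

The proof takes four lemmas. The first two find the smallest pairs of competitors and deduce that $R$ acts coordinatewise. The other two identify the action on $J$.

A \emph{relation} is a nonzero signed measure that annihilates $\F(\Omega)$. Its positive and negative parts are competitors with disjoint supports. As $R$ is injective, we get:
\begin{equation}\label{eq:signs}
\begin{gathered}
\text{$R$ maps the support of a relation onto the support of a relation}\\
\text{that has the same signs at corresponding points.}
\end{gathered}
\end{equation}

A \emph{history} of length $k\in\{1,\dots,n\}$ is an element $p=(p_0,\dots,p_{k-1})$ of $I\times J^{k-1}$. For $y\in J$ we put $[p,y]=(p,y,\dots,y)\in\Omega$. A \emph{block of level $k$} is a set
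$$\{[p,y_i],[q,y_i]:i=1,2,3\},$$
where $p\ne q$ are histories of length $k$ and $y_1,y_2,y_3\in J$ are distinct and collinear. We regard it as an array with two rows and three columns.

\begin{lemma}\label{lem:blocks}
The six-point sets that are supports of relations are exactly the blocks. The relation on a block is unique up to a factor. In each row, its sign at the middle one of the three points $y_i$ is opposite to its sign at the other two.
\end{lemma}

\begin{proof}
Consider a nonzero finite array $\xi(p,y)$, indexed by histories of length $k$ and points of $J$, that satisfies
\begin{equation}\label{eq:array}
\sum_p\xi(p,y)=0,\qquad\sum_y\xi(p,y)=0,\qquad\sum_y\xi(p,y)\,y=0.
\end{equation}
Then $\sum\xi(p,y)\delta_{[p,y]}$ annihilates every static and every trading term, so it is a relation. Such an array has at least two nonzero rows, each with at least three nonzero entries. It has exactly six nonzero entries if and only if it consists of two opposite rows, each an affine dependence among the same three collinear points. This dependence is unique up to a factor and has the stated signs.

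Now let $\xi$ be any relation, and let $k$ be minimal such that its image under $\omega\mapsto(\omega_0,\dots,\omega_k)$ is nonzero. Then $k\ge1$. This image is an array that satisfies \eqref{eq:array}: the first equation comes from the static terms at date $k$, the second from minimality, and the third from the second and the trading terms at date $k$. If $\xi$ has six atoms, the array therefore has exactly six nonzero entries, and each of them is the beginning of exactly one atom $\omega$. Testing with trading terms that vanish unless the path begins in this way gives $\omega_j=\omega_{j-1}$ for $j>k$. Hence $\xi$ is of the form described above.
\end{proof}

\begin{lemma}\label{lem:product}
In the setting of Theorem \ref{thm:inj} there are injections $s:I\to I'$ and $t:J\to J'$ with $R(\omega)=(s(\omega_0),t(\omega_1),\dots,t(\omega_n))$. If $y$ lies strictly between $y_1$ and $y_2$, then $t(y)$ lies strictly between $t(y_1)$ and $t(y_2)$.
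\end{lemma}

\begin{proof}
By \eqref{eq:signs} and Lemma \ref{lem:blocks}, $R$ maps blocks onto blocks. Define the \emph{depth} of $\omega$ as the least $k\ge1$ with $\omega_k=\dots=\omega_n$. If $p$ has length $k$, then $[p,y]$ has depth at most $k$, with equality for all but at most one $y$. Any four points of a block meet both rows and include two points of one row. So they determine the level, which is their maximal depth, and the two histories.

\emph{Step 1: columns.} Fix distinct histories $p,q$ of length $k$ and a nondegenerate segment $L\subseteq J$. For a three-point set $Y\subseteq L$ let $K_Y$ be the block built from $p,q,Y$. If $Y$ and $\tilde Y$ share two points, then $R(K_Y)$ and $R(K_{\tilde Y})$ share four, so they have the same level and histories. Changing one point at a time, we see that all the blocks $R(K_Y)$ have the same level $k'$ and the same pair of histories $\Pi(p,q,L)$. Moreover,
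\begin{equation}\label{eq:level}
k'=\max_{y\in L}\operatorname{depth}R[p,y]=\max_{y\in L}\operatorname{depth}R[q,y].
\end{equation}
Given $y\in L$, choose $Y,\tilde Y$ with $Y\cap\tilde Y=\{y\}$. Then $\{R[p,y],R[q,y]\}=R(K_Y)\cap R(K_{\tilde Y})$ is a union of columns, hence a single column. So $R[p,y]$ and $R[q,y]$ have the same last coordinate, and different $y\in L$ give different last coordinates. Taking $k=n$, we find an injection $t$ with $(R\omega)_n=t(\omega_n)$ for all $\omega$.

\emph{Step 2: rows.} Let $\tilde q\notin\{p,q\}$ be a third history of length $k$. By \eqref{eq:level}, the pairs $\Pi(p,q,L)$ and $\Pi(p,\tilde q,L)$ consist of histories of the same length $k'$. The pairs are different, since otherwise $R[p,y],R[q,y],R[\tilde q,y]$ would lie in one column with two elements. For every $y\in L$ the first $k'$ coordinates of $R[p,y]$ belong to both pairs, so they do not depend on $y$. Thus $R[p,y]=[p_L,t(y)]$ on $L$ for a history $p_L$ of length $k'$.

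Choose $y^*\in J$ such that $R[p,y^*]$ has maximal depth. If $y^*\in L$, then by \eqref{eq:level} the length of $p_L$ is this depth, and $p_L$ is an initial piece of $R[p,y^*]$. So $p_L$ is the same for all segments containing $y^*$, and these cover $J$. Hence there is a history $r(p)$ with
$$R[p,y]=[r(p),t(y)]\qquad\text{for all }y\in J.$$
By \eqref{eq:level} the length of $r(p)$ is a function $\kappa(k)$ of the length $k$ of $p$. As $R$ is injective, so is $r$ on the histories of each length.

\emph{Step 3: dates.} Let $p$ have length $k<n$. Since $[p,y]=[(p,y),y]$, the history $r(p,y)$ is the initial piece of length $\kappa(k+1)$ of $[r(p),t(y)]$. It must depend on $y$, so $\kappa(k+1)>\kappa(k)$. As $\kappa$ maps $\{1,\dots,n\}$ to itself, it is the identity, and $r(p,y)=(r(p),t(y))$. This gives the product form with $s=r|_I$. The last assertion follows from \eqref{eq:signs} and the signs in Lemma \ref{lem:blocks}.
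\end{proof}

For $d=1$ every strictly monotone $t$ preserves blocks together with their signs, so a larger configuration is needed. We call six distinct collinear points $(a_1,a_2,a_3;b_1,b_2,b_3)$ \emph{quadrangular} if, in an affine coordinate on their line,
\begin{equation}\label{eq:quad}
(b_3-a_1)(b_1-a_2)(b_2-a_3)=(b_2-a_1)(b_3-a_2)(b_1-a_3).
\end{equation}

\begin{lemma}\label{lem:twelve}
Let $x_1,x_2,x_3,x_*\in I$ be distinct and let $a_i,b_i\in J$, $i\in\mathbb Z/3\mathbb Z$, be six distinct collinear points. The twelve paths
$$[x_*,a_i],\quad[x_i,a_i],\quad[x_i,b_{i+1}],\quad[x_i,b_{i+2}]\qquad(i\in\mathbb Z/3\mathbb Z)$$
form the support of a relation if and only if \eqref{eq:quad} holds.
\end{lemma}

\begin{proof}
A nonzero signed measure $\xi$ on these paths is a relation if and only if it satisfies \eqref{eq:array} with $k=1$. Given the column equations, the equations of row $x_*$ follow from those of the other rows by summation. The column equations and the vanishing mass of the rows $x_i$ say that, for some numbers $v_1,v_2,v_3$,
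\begin{gather*}
\xi(x_i,b_{i+2})=v_{i+2},\qquad\xi(x_i,b_{i+1})=-v_{i+1},\\
\xi(x_i,a_i)=-\xi(x_*,a_i)=v_{i+1}-v_{i+2}.
\end{gather*}
The remaining equations are $v_{i+2}(b_{i+2}-a_i)=v_{i+1}(b_{i+1}-a_i)$. This cyclic system has a nonzero solution if and only if \eqref{eq:quad} holds. In such a solution every $v_i$ is nonzero, and $v_{i+1}\ne v_{i+2}$ because $b_{i+1}\ne b_{i+2}$. So all twelve paths are charged.
\end{proof}

The last ingredient is a von Staudt type statement, proved in the appendix.

\begin{lemma}\label{lem:staudt}
If an injection $t:J\to J'$ preserves strict betweenness and maps quadrangular sextuples to quadrangular sextuples, then it is projective.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:inj}]
By Lemma \ref{lem:product}, $R$ maps each configuration of Lemma \ref{lem:twelve} onto the configuration built from the points $s(x_i),s(x_*),t(a_i),t(b_i)$. By \eqref{eq:signs} and Lemma \ref{lem:twelve}, $t$ preserves quadrangular sextuples. Now apply Lemma \ref{lem:staudt}.
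\end{proof}

\subsection{Recovering Competitors from Monotone Sets}
Whether two sets compete can be read off from the monotone sets, without knowing the costs that produce them.

\begin{proposition}\label{prop:recover}
Let $U,V\subseteq\Omega$ be finite and nonempty.
\begin{enumerate}[(1)]
\item Suppose that $U,V$ compete. Let $c$ be any cost and let $E\supseteq U$, $F\supseteq V$ be finite $c$-monotone sets. Then $E\cup V$ is $c$-monotone.
\item Suppose that $U,V$ do not compete. Then, after possibly exchanging $U$ and $V$, there are a polynomial $c$ and finite $c$-monotone sets $E\supseteq U$, $F\supseteq V$ such that $E\cup V$ is not $c$-monotone.
\end{enumerate}
Statement (1) also holds with ``$c$-optimal'' in place of ``$c$-monotone'', and so does (2) if $J$ is open and $I\subseteq J$.
\end{proposition}

\begin{proof}
(1) Let $\alpha,\beta$ be competitors with supports $U,V$. Both sets are $c$-monotone, so $\alpha(c)=\beta(c)$. Let $\pi$ have support $E$. For small $\eps>0$ the measure $\pi+\eps(\beta-\alpha)$ is a competitor of $\pi$ with the same cost and with support $E\cup V$. It is a martingale measure if $\pi$ is. Both versions of (1) now follow from (F2).

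(2) By Stiemke's lemma, a subspace of $\R^N$ either is orthogonal to a strictly positive vector or contains a nonzero nonnegative vector. We apply this to $\{(-f|_U,f|_V):f\in\F(\Omega)\}$. The first alternative would mean that $U,V$ compete. So, after possibly exchanging $U$ and $V$, there are $f\in\F(\Omega)$ and $\omega^*\in V$ with
$$f\le0\text{ on }U,\qquad f\ge0\text{ on }V,\qquad f(\omega^*)>0.$$
Put $F=V$. Choose a block $K$ of level $n$ with $K\cap\widehat F=\{\omega^*\}$. This is possible because $I$ and the segments of $J$ are infinite: take the starting point of the second row, and the two other endpoints, outside the respective projections of $F$. Put
$$E=U\cup(K\setminus\{\omega^*\}),\qquad c_0=\max(f,0)\,\mathbf 1_{\widehat F}.$$
The cost $c_0$ is nonnegative and vanishes on $E$, so $E$ is $c_0$-monotone. If $\alpha$ lives on $F$ and $\beta$ is a competitor, then (F1) gives $\beta(c_0)\ge\beta(f)=\alpha(f)=\alpha(c_0)$. So $F$ is $c_0$-monotone too. On the other hand $K\subseteq E\cup V$. The two parts of the relation on $K$ are competitors, the part charging $\omega^*$ has positive cost, and the other has cost zero. Hence $E\cup V$ is not $c_0$-monotone. By (F1) we may replace $c_0$ by a polynomial that agrees with it on the finite set $\widehat{E\cup F}$.

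Finally let $J$ be open and $I\subseteq J$. For every path $\omega$ and finite $N\subseteq J$ there is a martingale measure that charges $\omega$ and whose other paths end outside $N$. Indeed, follow $\omega$, and whenever $\omega_k\ne\omega_{k-1}$ branch off, with the appropriate probability, to a point $\omega_{k-1}-\eps(\omega_k-\omega_{k-1})\in J\setminus N$ and stay there. By adding such measures, any finite set can be enlarged to the support of a martingale measure using only paths that end outside $N$.

We use this twice in the construction above. First let $F$ be such an enlargement of $V$, where $N$ is the set of endpoints of $U\cup V$. Adding a large multiple of $\mathbf 1_{\{\omega_n\notin N\}}$ to $f$, we obtain $f\ge0$ on $F$. Then choose $K$ and $c_0$ as before, and let $E$ be an enlargement of $U\cup(K\setminus\{\omega^*\})$ by paths whose endpoints are not endpoints of $F$. Still $c_0=0$ on $E$, so the argument is unchanged, and $E,F$ are $c$-optimal by (F2).
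\end{proof}

\subsection{Projective Transformations and Martingales}

\begin{proposition}\label{prop:suff}
Let $T$ be as in Theorem \ref{thm:main}(iv) and $h(\omega)=\ell(\omega_n)$. Then $\tau$ and $\tau^{-1}$ preserve competitors. If $I\subseteq J$ and $s=P|_I$, they also preserve martingale measures.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:inverse} it suffices to treat $\tau$. Let $f$ be a static or trading term on $\Omega'$ at date $k$. Then $f\circ T$ depends only on $\omega_0,\dots,\omega_k$, so $(\ell(\omega_n)-\ell(\omega_k))f(T\omega)$ is a sum of trading terms.

Consider $g(\omega)=\ell(\omega_k)f(T\omega)$. If $f$ is static, so is $g$. If $f$ is a trading term, then $g$ is affine in $\omega_k$. For $k\ge2$ it vanishes at $\omega_k=\omega_{k-1}$, so it is a trading term. For $k=1$ it is a trading term plus a function of $\omega_0$, and this function vanishes if $s=P|_I$. Hence $h\cdot(f\circ T)\in\F(\Omega)$ in all cases, and for $s=P|_I$ trading terms go to sums of trading terms.
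\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (iv). Proposition \ref{prop:suff} gives (ii). Since $\tau(\alpha)(c')=\alpha(c)$, it also gives (i), for all costs and all sets. The implication (ii)$\Rightarrow$(iii) holds because $h>0$. The implication (iii)$\Rightarrow$(iv) is Theorem \ref{thm:inj} for $R=T^{-1}$, combined with Lemma \ref{lem:inverse}.

For (i)$\Rightarrow$(iii) suppose that $T(U),T(V)$ compete but $U,V$ do not. Take $c,E,F$ from Proposition \ref{prop:recover}(2) and $c'$ from (i). Then $T(E)$ and $T(F)$ are $c'$-monotone, and by Proposition \ref{prop:recover}(1) so is $T(E\cup V)$. By (i), $E\cup V$ is $c$-monotone, a contradiction.

Finally let $h$ be any weight as in (ii) and let $h_0=\ell(\omega_n)$. Applying $\tau$ with weight $h_0$ and then $\tau^{-1}$ with weight $h$ shows that multiplication by $h_0/h$ preserves competitors. By the uniqueness in Lemma \ref{lem:blocks}, $h_0/h$ is constant on every block. Any two paths lie in a common block of level $n$, so $h_0/h$ is constant.
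\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:numeraire}]
Proposition \ref{prop:suff} and (F2) give (ii)$\Rightarrow$(i). Assume (i). The argument just given, with the $c$-optimal version of Proposition \ref{prop:recover}, shows that $T$ satisfies (iii), and hence (iv), of Theorem \ref{thm:main}. A singleton is optimal, for any cost, if and only if its path is constant. So $T(x,\dots,x)$ is constant for $x\in I$, that is, $s=P|_I$.
\end{proof}

\section{Monotone Transformations of SEP}\label{sec:sep}

Let $T:S(D)\to S(D')$ be a homeomorphism and let $h>0$ be continuous. Passing from $(T,h)$ to $(T^{-1},1/(h\circ T^{-1}))$ replaces $\tau$ by $\tau^{-1}$. It preserves the class of pairs described in Theorem \ref{thm:sep}, with $\theta$ replaced by $\theta^{-1}$. We may therefore prove the theorem with $\tau$ in place of $\tau^{-1}$. For a function $F$ on $S(D')$ put $F^*=h\cdot(F\circ T)$.

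In the next three lemmas we assume that $\tau$ preserves competitors. Let $F\in\M(D')$, or $F=g\circ e$ with $g$ continuous. Applying $\tau$ to \eqref{eq:stopgo} for all admissible $\sigma$ shows that
\begin{equation}\label{eq:diff}
F^*(p_u)-F^*(q_u)\ \text{ is a local martingale whenever }e(p)=e(q).
\end{equation}
We first separate the two terms. Let $\W_p$ be the law on $C(\R_+,\R^d)$ of the path $p$ continued forever by Brownian motion. A \emph{test function} is a continuous function $G$ of finitely many values $\omega(r_1),\dots,\omega(r_j)$, of polynomial growth. The function $H_G(p)=\W_p(G)$ is continuous by dominated convergence, and it belongs to $\M(D')$ by the Markov property.

\begin{lemma}\label{lem:mart}
We have $H_G^*\in\M(D)$ for every test function $G$.
\end{lemma}

\begin{proof}
Fix $y\in D$. The set of paths ending at $y$ contains a topological circle: take linear paths and vary their duration and starting point. The continuous real function $p\mapsto|Tp|$ cannot be injective on a circle. So there are $p\ne q$ ending at $y$ with $|Tp|=|Tq|$. Since $Tp\ne Tq$, there is a time $r$ with $(Tp)(r)\ne(Tq)(r)$, and we can take $r<|Tp|$ or $r=0$.

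Choose a bounded continuous $\chi$ that equals $1$ near $(Tp)(r)$ and $0$ near $(Tq)(r)$, and put $\tilde G(\omega)=\chi(\omega(r))G(\omega)$. Then $H_{\tilde G}=H_G$ near $Tp$ and $H_{\tilde G}=0$ near $Tq$. Let $\rho=\eps\wedge\inf\{u:|B_u|=\eps\}$. If $\eps$ is small, $|z|<\eps$ and $u\le\rho$, the translated paths $p+z$ and $q+z$ satisfy
$$H_{\tilde G}^*((p+z)_u)-H_{\tilde G}^*((q+z)_u)=H_G^*((p+z)_u).$$
By \eqref{eq:diff} the right side is a local martingale up to time $\rho$. Now apply \eqref{eq:diff} with $F=H_G$ to $p+z$ and any other path $o$ ending at $y+z$. We find that $H_G^*(o_{u\wedge\rho})$ is a local martingale for every $o$ with $|e(o)-y|<\eps$.

Let $o$ be arbitrary and $\sigma$ admissible. The endpoints of $o_u$, $u\le\sigma$, stay in a compact subset of $D$, so one $\eps$ serves for all of them. Let $0=\rho_0<\rho_1<\dots$ be the successive iterates of $\rho$; they tend to infinity. The process $H_G^*(o_u)$ is bounded up to $\sigma$, so the strong Markov property shows that $\E[H_G^*(o_{\sigma\wedge\rho_j})]$ does not depend on $j$. Letting $j\to\infty$ gives $\E[H_G^*(o_\sigma)]=H_G^*(o)$.
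\end{proof}

\begin{lemma}\label{lem:order}
\begin{enumerate}[(1)]
\item If $p\preceq q$, then $Tp\preceq Tq$.
\item There are no $p$ and admissible $\sigma>0$ such that almost surely $e(Tp_u)=e(Tp)$ for all $u\le\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Test functions determine finite measures on $C(\R_+,\R^d)$. So Lemma \ref{lem:mart} gives, for admissible $\sigma$,
\begin{equation}\label{eq:wiener}
h(p)\,\W_{Tp}=\E\big[h(p_\sigma)\,\W_{Tp_\sigma}\big].
\end{equation}
The left side is concentrated on the extensions of $Tp$. Hence so is $\W_{Tp_\sigma}$, almost surely. This forces $|Tp_\sigma|\ge|Tp|$, as otherwise the value at time $|Tp|$ would have a density, and then $Tp\preceq Tp_\sigma$. Thus, for each $u$, almost surely on $\{u<\zeta\}$ the path $p_u$ lies in the closed set $\{q:Tp\preceq Tq\}$. Wiener measure has full support, so this set contains every extension of $p$. This proves (1).

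By (1) and injectivity, $u\mapsto|Tp_u|$ is continuous and strictly increasing. In the situation excluded in (2), $Tp_\sigma$ would therefore be $Tp$ followed by a constant piece of positive duration. The right side of \eqref{eq:wiener} would then live on paths that are constant on some interval after time $|Tp|$. These form a $\W_{Tp}$-null set.
\end{proof}

\begin{lemma}\label{lem:state}
There are a homeomorphism $\theta:D\to D'$ and a continuous $w>0$ such that $h=w\circ e$ and \eqref{eq:sepform} holds with the clock $A_u(p)=|T(p|_{[0,u]})|$. This clock is continuous, strictly increasing and starts at $0$.
\end{lemma}

\begin{proof}
Let $e(p)=e(q)$ and suppose that $e(Tp)\ne e(Tq)$. Choose a continuous $g$ that equals $|\cdot-e(Tp)|$ near $e(Tp)$ and $0$ near $e(Tq)$. Up to a positive admissible time, the local martingale \eqref{eq:diff} for $F=g\circ e$ equals $h(p_u)\,|e(Tp_u)-e(Tp)|$. A nonnegative local martingale that starts at zero vanishes, and this contradicts Lemma \ref{lem:order}(2). Hence $e\circ T=\theta\circ e$, where $\theta(y)=e(Ty)$.

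Next let $e(p)=e(q)$ and suppose that $h(p)>h(q)$. With $g=|\cdot-e(Tp)|$ the process \eqref{eq:diff} is $(h(p_u)-h(q_u))\,|e(Tp_u)-e(Tp)|$. The first factor stays positive for a positive time, and we reach the same contradiction. Hence $h=w\circ e$.

By Lemma \ref{lem:order}(1) and injectivity, the clock is continuous and strictly increasing, and \eqref{eq:sepform} holds. In particular $|p|>0$ implies $|Tp|>0$. So $T^{-1}$ restricts to a continuous injection $D'\to D$. Its image is $\{y\in D:|Ty|=0\}$, which is closed in $D$, and open by invariance of domain. It is therefore all of $D$. Thus $A_0=0$, and $\theta=T|_D$ is a homeomorphism onto $D'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Both directions use Piola's identity, which says that the rows of the cofactor matrix of $D\theta$ are divergence free. For conformal $\theta$ this matrix is $\pm\lambda^{d-2}D\theta$, so
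\begin{equation}\label{eq:piola}
\dv(\lambda^{d-2}\nabla\theta_i)=0,\qquad i=1,\dots,d.
\end{equation}

\emph{Necessity.} Let $\theta,w,A$ be as in Lemma \ref{lem:state}. Fix $y\in D$, put $X=y+B$ and write $A_u$ for the clock of $X$. We apply Lemma \ref{lem:mart} to the test functions $1$, $\omega_i(r)$ and $\omega_i(r)\omega_j(r)-\delta_{ij}r$. On paths $p$ with $|p|\le r$ the corresponding functions $H_G$ are $1$, $e_i(p)$ and $e_i(p)e_j(p)-\delta_{ij}|p|$. As $A$ is bounded up to each admissible time and $r$ is arbitrary,
$$w(X),\qquad(w\theta_i)(X),\qquad(w\theta_i\theta_j)(X)-\delta_{ij}\,w(X)A$$
are local martingales. Hence $w$ and $w\theta_i$ have the mean value property and are harmonic. It follows that $\theta$ is real analytic and
\begin{equation}\label{eq:harm}
\dv(w^2\nabla\theta_i)=0,\qquad\tfrac12\Delta(w\theta_i\theta_j)=w\,\nabla\theta_i\cdot\nabla\theta_j.
\end{equation}
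By It\^o's formula, the finite variation part of the third process is
$$\int_0^u(w\,\nabla\theta_i\cdot\nabla\theta_j)(X_v)\,dv-\delta_{ij}\int_0^uw(X_v)\,dA_v,$$
and it must vanish. Since $y$ is arbitrary, $\nabla\theta_i\cdot\nabla\theta_j=\lambda^2\delta_{ij}$ on $D$ for a function $\lambda\ge0$, and $A_u=\int_0^u\lambda(X_v)^2\,dv$ almost surely. By continuity and the full support of Wiener measure, this formula holds for every path.

We check that $\theta$ is conformal. If $d=1$, it is a nonconstant quotient of the affine functions $w\theta$ and $w$. If $d=2$, the product of the real analytic functions $\partial_z\theta$ and $\partial_{\bar z}\theta$ vanishes, so one of them vanishes identically. If $d\ge3$, we use Liouville's theorem: a smooth map of a ball whose differential is a positive multiple of an orthogonal matrix is a M\"obius map. Thus $\theta$ agrees with a M\"obius map on a ball where $\lambda>0$. By analyticity they agree on the connected set obtained by removing the pole from $D$, and by continuity of $\theta$ the pole is not in $D$.

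In all cases $\lambda>0$, as $\theta$ is injective. Comparing \eqref{eq:piola} with \eqref{eq:harm} gives $\nabla(w^2\lambda^{2-d})\cdot\nabla\theta_i=0$ for all $i$. Hence $w=C\lambda^{(d-2)/2}$.

\emph{Sufficiency.} Let $\theta$ be conformal and $w=C\lambda^{(d-2)/2}$. Then $w$ is constant or a multiple of $|y-a|^{2-d}$ with $a\notin D$, so it is harmonic. The function $(g\circ e)^*$ depends only on the endpoint. It therefore suffices to show that $H^*\in\M(D)$ for $H\in\M(D')$.

Fix $p$ and an admissible $\sigma$. Put $X=e(p)+B$ and $A_u=\int_0^u\lambda(X_v)^2\,dv$, and let $\mathbb Q$ be the probability with density $w(X_\sigma)/w(X_0)$. By Girsanov's theorem, under $\mathbb Q$ and up to time $\sigma$ the process $X$ has generator $\frac12w^{-2}\dv(w^2\nabla\,\cdot\,)$. By \eqref{eq:piola}, $\theta(X_{u\wedge\sigma})$ is a $\mathbb Q$-martingale with covariations $\delta_{ij}A_{u\wedge\sigma}$. By the Dambis--Dubins--Schwarz theorem there is, on an extension of the space, a $\mathbb Q$-Brownian motion $\tilde B$ in the time-changed filtration with
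$$Tp_u=(Tp)\oplus\tilde B|_{[0,A_u]}\qquad\text{for }u\le\sigma.$$
The process $H((Tp)\oplus\tilde B|_{[0,v]})$ is a continuous local martingale in the filtration of $\tilde B$, hence in every filtration in which $\tilde B$ is a Brownian motion. It is bounded up to the stopping time $A_\sigma$. So $\E_{\mathbb Q}[H(Tp_\sigma)]=H(Tp)$, which is the identity $\E[H^*(p_\sigma)]=H^*(p)$.
\end{proof}

\begin{remark}
Let $\gamma$ be Borel and bounded on compact sets. As in \cite[Definition 5.2]{HuSt}, call $\Gamma\subseteq S(D)$ \emph{strongly $\gamma$-monotone} if no measure on $\Gamma$ with finitely many starting points has a cheaper competitor. For the pairs of Theorem \ref{thm:sep} both $\tau$ and $\tau^{-1}$ preserve competitors. Hence $\Gamma$ is strongly $\gamma$-monotone if and only if $T(\Gamma)$ is strongly $(\gamma/h)\circ T^{-1}$-monotone. The full monotonicity principle conjectured in \cite{HuSt} is not needed for this. The theorem also shows that the map $p\mapsto1/p$ on $S((0,\infty))$, proposed in \cite[Section 5]{HuSt}, has to be combined with the clock $\int_0^up(v)^{-4}\,dv$.
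\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:staudt}}

\begin{proof}
For distinct points $y,z$ and $u\ge0$ write $\langle y,z;u\rangle=(y+uz)/(1+u)$.

\emph{Step 1: one segment.} Fix distinct $y,z\in J$. Since $t$ preserves strict betweenness, there is a strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ and
$$t(\langle y,z;u\rangle)=\langle t(y),t(z);g(u)\rangle.$$
Let $b\ge0$ and let $u_1,\dots,u_4>0$ be distinct. Take $a_3=z$, and let $b_3,a_1,b_1,a_2,b_2$ be the points with parameters $b,b+u_1,b+u_2,b+u_3,b+u_4$. There is an affine coordinate in which $z$ is $0$ and $\langle y,z;u\rangle$ is $-1/(1+u)$. In this coordinate the two sides of \eqref{eq:quad} have the same denominators, and the equation becomes $u_1(u_2-u_3)=u_3(u_4-u_1)$, that is, $u_1u_2=u_3u_4$. The same computation applies to the images. With $g_b(u)=g(b+u)-g(b)$ we obtain
$$u_1u_2=u_3u_4\quad\Longrightarrow\quad g_b(u_1)g_b(u_2)=g_b(u_3)g_b(u_4).$$

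Fix $r>0$, $r\ne1$. Then $g_b(ru)/g_b(u)=g_b(rv)/g_b(v)$ whenever $u,ru,v,rv$ are distinct. Comparing with a third, very large argument, we see that this holds for all $u,v>0$. So $g_b/g_b(1)$ is multiplicative and strictly increasing, and therefore $g_b(u)=C_bu^{m_b}$ with $C_b,m_b>0$. The case $b=0$ gives $g(u)=C_0u^{m_0}$, so $g'(1)$ exists and is positive. This forces $m_1=1$. Then $g$ is affine on $[1,\infty)$, and $m_0=1$. We have found a number $C(y,z)>0$ with
\begin{equation}\label{eq:segment}
t(\langle y,z;u\rangle)=\langle t(y),t(z);C(y,z)\,u\rangle,\qquad u\ge0.
\end{equation}
In particular $t$ maps $[y,z]$ onto $[t(y),t(z)]$.

Let $\ell_0$ be the affine function on $[y,z]$ with values $1$ at $y$ and $C(y,z)$ at $z$. By \eqref{eq:segment}, $\ell_0t$ is affine on $[y,z]$. With the convention $C(y,y)=1$, it follows that
\begin{equation}\label{eq:ratio}
C(y_1,y_2)=\ell_0(y_2)/\ell_0(y_1)\qquad\text{for }y_1,y_2\in[y,z].
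\end{equation}

\emph{Step 2: gluing.} We claim that $C(x,y)C(y,z)=C(x,z)$ for all $x,y,z\in J$. For collinear points this follows from \eqref{eq:ratio}. If $x,y,z$ are not collinear, then neither are their images, because $t$ is injective and maps segments onto segments. The centroid of $x,y,z$ lies strictly between $x$ and $\langle y,z;1\rangle$. So its image lies strictly between $t(x)$ and $\langle t(y),t(z);C(y,z)\rangle$. Hence this image has positive barycentric coordinates $\eta_x,\eta_y,\eta_z$ with respect to $t(x),t(y),t(z)$, and $C(y,z)=\eta_z/\eta_y$. In the same way $C(x,y)=\eta_y/\eta_x$ and $C(x,z)=\eta_z/\eta_x$. This proves the claim.

Fix $x\in J$ and put $\ell=C(x,\cdot)>0$. By the claim and \eqref{eq:ratio}, on each segment $\ell$ is a multiple of the corresponding $\ell_0$. So $\ell$ and $\ell t$ are affine on every segment of $J$. As $J$ is convex, they are affine on $J$.
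\end{proof}

\begin{thebibliography}{99}

\bibitem{BaLoOb} J.~Backhoff, G.~Loeper and J.~Ob{\l}\'oj, Geometric martingale Benamou--Brenier transport and geometric Bass martingales, arXiv:2406.04016.

\bibitem{BeCoHu} M.~Beiglb\"ock, A.~M.~G.~Cox and M.~Huesmann, Optimal transport and Skorokhod embedding, \emph{Invent. Math.} 208 (2017), 327--400.

\bibitem{BeGr} M.~Beiglb\"ock and C.~Griessler, An optimality principle with applications in optimal transport and its offspring, arXiv:1404.7054.

\bibitem{BeJu} M.~Beiglb\"ock and N.~Juillet, On a problem of optimal transport under marginal martingale constraints, \emph{Ann. Probab.} 44 (2016), 42--106.

\bibitem{BePaRi} M.~Beiglb\"ock, G.~Pammer and L.~Riess, Change of numeraire for weak martingale transport, arXiv:2406.07523.

\bibitem{BeCaDa} A.~Bernard, E.~A.~Campbell and A.~M.~Davie, Brownian motion and generalized analytic and inner functions, \emph{Ann. Inst. Fourier} 29 (1979), no.~1, 207--228.

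\bibitem{CaLaMa} L.~Campi, I.~Laachir and C.~Martini, Change of numeraire in the two-marginals martingale transport problem, \emph{Finance Stoch.} 21 (2017), 471--486.

\bibitem{CsOk} L.~Csink and B.~{\O}ksendal, Stochastic harmonic morphisms: functions mapping the paths of one diffusion into the paths of another, \emph{Ann. Inst. Fourier} 33 (1983), no.~2, 219--240.

\bibitem{DeFeGo} I.~L.~Degano, S.~E.~Ferrando and A.~L.~Gonz\'alez, No-arbitrage symmetries, arXiv:2008.06184.

\bibitem{GHK} P.~Gopalan, G.~Hu, S.~Kopparty, S.~Saraf, C.~Wang and S.~Yekhanin, Maximally recoverable codes for grid-like topologies, arXiv:1605.05412.

\bibitem{HuSt} M.~Huesmann and F.~Stebegg, Monotonicity preserving transformations of MOT and SEP, arXiv:1609.04084.

\bibitem{KoMaGe} X.~Kong, J.~Ma and G.~Ge, New bounds on the field size for maximally recoverable codes instantiating grid-like topologies, arXiv:1901.06915.

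\bibitem{VeYo} O.~Veblen and J.~W.~Young, \emph{Projective Geometry}, Vol.~I, Ginn, Boston, 1910.

\bibitem{Yo} M.~Yor, \`A propos de l'inverse du mouvement brownien dans $\R^n$ ($n\ge3$), \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 21 (1985), 27--38.

\bibitem{Za} D.~A.~Zaev, On the Monge--Kantorovich problem with additional linear constraints, \emph{Math. Notes} 98 (2015), 725--741.

\end{thebibliography}

\end{document}
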